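\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dfc}{defect}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Approximate State-Space Reduction for Pedigree Hidden Markov Models, Independent of Pedigree Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hidden Markov Model (HMM) of a pedigree with $n$ meioses has $2^n$ states. States with the same emission probabilities can be merged if the merged process is Markov, but the smallest state space obtained in this way can grow without bound with the pedigree. We ask whether it must still grow when the Markov property may fail by $\eps$, measured in total variation and averaged over the states.

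It need not. Fix the number $s\ge2$ of genotyped individuals and the recombination fraction $\theta\in(0,1/2)$ between neighboring sites, and assume no interference. Then every pedigree, whatever its depth or inbreeding, has such a partition with at most $\exp\exp(O(\eps^{-2}\log(1/\eps)))$ sets. Conversely, there are pedigrees with two genotyped individuals in which every such partition has at least $\exp\exp(\Omega(\eps^{-2}))$ sets. The worst-case number of states is therefore $\exp\exp(\eps^{-2+o(1)})$.

The partition records the identity-by-descent class and a bounded number of meioses. For fixed $s$, $\theta$ and $\eps$ these meioses can be found in polynomial time. Treating all other meioses as unlinked costs $O(\eps\log(1/\eps))$ per site in expected log-likelihood, on data generated by the pedigree.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Multipoint likelihoods on pedigrees are computed with an HMM whose state lists the outcome of every meiosis~\cite{LG}. Often only a few individuals are genotyped, and they are connected through a large genealogy of untyped ancestors. The data at a site then depend on the hidden state only through one of a few patterns of identity by descent (IBD), yet the number of hidden states is exponential in the size of the genealogy. We would like to know how much of this hidden state has to be carried from one site to the next.

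\paragraph{The Problem Summary}
An exact reduction is a partition of the hidden states with two properties. States in the same set have the same emission probabilities, and they have the same probability of moving into each set. We keep the first requirement and allow the second to fail by $\eps$ on average. Does the number of sets still have to grow with the pedigree? If not, how does it depend on $\eps$?

\paragraph{Literature Review}
Exact reductions begin with Donnelly~\cite{Don}. Browning and Browning~\cite{BB} obtained them from isometries of the hypercube, and Geiger, Meek and Wexler~\cite{GMW} from chains of untyped individuals. Kirkpatrick and Kirkpatrick~\cite{KK} studied the coarsest exact partition, which they call the maximum ensemble. They closed by suggesting that the equalities in the Markov property be relaxed to inequalities. Our question starts from that suggestion.

A common approximation treats the IBD pattern itself as a Markov chain, as in McPeek and Sun~\cite{MS} and Albers et al.~\cite{Alb}. This is the coarsest possible partition, and it has no parameter with which to reduce the error. For general Markov chains, Michel and Siegle~\cite{MiS} bound the error caused by a given aggregation. Sharan et al.~\cite{SKLV} approximate an HMM by predicting from a window of recent observations, which does not give a partition of the hidden states. We know of no earlier bound on the size of approximate partitions that is uniform over pedigrees.

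Our tools come from the analysis of Boolean functions~\cite{OD}. The closest result there is the regularity lemma of Jones~\cite{Jon}, based on a sketch by O'Donnell, Servedio, Tan and Wan. For any bounded function it finds a set of bits, of size at most a tower of exponentials, such that most restrictions have small noisy influences. We use the same energy-increment scheme. Small influences do not by themselves make the remaining bits forgettable, however, so we need an additional inequality that is special to pedigrees. Its proof uses the revealment argument of Schramm and Steif~\cite{SS} and a form of the Mendelian sampling decomposition of kinship~\cite{Hen}. Noise sensitivity of coalescing walks on a lattice was studied by Tsirelson~\cite{Tsi}. Our lower bound forces one layer of refinement after another, an idea familiar from Gowers's bound for graph regularity~\cite{Gow}.

\paragraph{Our Contribution}
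For a fixed number $s\ge2$ of genotyped individuals and a fixed recombination fraction $\theta\in(0,1/2)$, we prove that the number of sets needed is bounded independently of the pedigree. We determine its double logarithm, in the worst case, to within a factor $O(\log(1/\eps))$ (Theorem~\ref{thm:main}).

The upper bound comes from an algorithm that selects a set of meioses to track (Section~\ref{sec:alg}). The lower bound applies to all partitions that respect the emission probabilities, whether or not they come from symmetries or tracked meioses (Section~\ref{sec:lower}). For fixed $s$, $\theta$ and $\eps$ the algorithm runs in polynomial time, and it yields an HMM of bounded size with a guarantee on the expected log-likelihood (Section~\ref{sec:time}).

\section{Problem Description}

Consider a pedigree with $n$ meioses and $s$ genotyped individuals. Every allele $e$ of a non-founder is produced by one meiosis, also called $e$, and is a copy of one of the two alleles $e^+,e^-$ of the parent. An \emph{inheritance vector} $x\in\cH_n=\{\pm1\}^n$ makes these choices. The \emph{lineage} of an allele is the path that steps from each $e$ to $e^{x_e}$ until it reaches a founder allele. Two alleles are IBD if their lineages end at the same founder allele.

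Along the chromosome the inheritance vectors form a stationary Markov chain $(X_t)$ with the uniform law $\mu$. Between neighboring sites each bit flips independently with probability $\theta\in(0,1/2)$. Let $P$ be the transition matrix, put $\rho=1-2\theta$, and write $T_\rho f(x)=\sum_{x'}P(x,x')f(x')$. This operator multiplies the monomial $\prod_{e\in S}x_e$ by $\rho^{|S|}$. Expectations and norms refer to $\mu$ unless stated otherwise, and entropies use natural logarithms.

We use two standard hypercontractive inequalities~\cite[Chapters 9 and 10]{OD}. The first is
\begin{equation}\label{eq:H1}
\|T_\sigma f\|_2\le\|f\|_{1+\sigma^2}\qquad(0\le\sigma\le1).
\end{equation}
For the second, take independent signs, each assuming both values with probability at least $1/4$. Let $\chi_i$ be their standardizations and $\chi_S=\prod_{i\in S}\chi_i$. The General Hypercontractivity Theorem gives
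\begin{equation}\label{eq:H2}
\Big\|\sum_Sc_S\chi_S\Big\|_4^2\le\sum_S9^{|S|}c_S^2 .
\end{equation}

\subsection{Markov Property}

Let $\cW=\{W_1,\dots,W_k\}$ be a partition of $\cH_n$, and let the \emph{label} $Y(x)$ be the index of the set containing $x$. Write $P_\cW(x)=(P(x,W_j))_{j\le k}$ for the law of the next label. The Markov property of~\cite{KK} requires $P_\cW(x)=P_\cW(x')$ whenever $Y(x)=Y(x')$. We measure its failure by
\[
\dfc(\cW)=\E\,\TV\big(P_\cW(x),P_\cW(x')\big).
\]
Here $x$ is uniform on $\cH_n$, $x'$ is uniform on the set containing $x$, and $\TV$ is total variation distance. The defect is zero exactly when the Markov property holds.

\subsection{Emission Property}

Given the inheritance vectors, the genotypes at different sites are independent. The \emph{emission partition} groups the inheritance vectors under which the genotypes at a site have the same law. Let $Z(x)$ be the class of $x$ in this partition. A partition has the \emph{emission property} if it refines the emission partition, that is, if $Z$ is a function of $Y$.

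The class $Z(x)$ is determined by the IBD partition of the $2s$ genotyped alleles. It therefore takes at most $b$ values, where $b$ denotes the Bell number $B_{2s}$. Markers are assumed polymorphic, so that sharing one allele IBD and sharing none give different classes.

\subsection{Example}

Take an ancestor and a descendant joined by a single line of descent. They share an allele when each of $a$ relevant bits equals $+1$. From a state in which $j$ of these bits equal $-1$, the probability of sharing at the next site is $\theta^j(1-\theta)^{a-j}$. An exact partition thus needs $a+1$ sets. The two-set emission partition has defect at most $2^{1-a}$, because the probability of sharing at the next site has mean $2^{-a}$.

In this example the approximation succeeds because IBD is rare. In an inbred pedigree IBD can be common and can depend on arbitrarily many meioses.

\subsection{The Approximate State-Space Reduction Problem}

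\begin{description}
\item[Approximate Ensemble Problem] Given a pedigree and $\eps>0$, find a partition with the emission property and defect at most $\eps$ that has as few sets as possible.
\end{description}
Let $K(s,\theta,\eps)$ be the supremum of this minimum over all pedigrees with $s$ genotyped individuals. The example shows that $K(2,\theta,0)=\infty$.

\begin{thm}\label{thm:main}
Fix $s\ge2$ and $\theta\in(0,1/2)$. There are $c,C,\eps_0>0$, depending only on $s$ and $\theta$, such that for $0<\eps<\eps_0$,
\[
\frac{c}{\eps^2}\le\ln\ln K(s,\theta,\eps)\le\frac{C}{\eps^2}\ln\frac1\eps .
\]
\end{thm}

The upper bound follows from Theorem~\ref{thm:upper} and the lower bound from Theorem~\ref{thm:lower}.

\section{Tracking Algorithm}\label{sec:alg}

For a set $J$ of meioses, let $\cW_J$ be the partition with labels $(x_J,Z(x))$. It has the emission property and at most $b2^{|J|}$ sets. For $y\in\{\pm1\}^J$, let $f_{z,y}$ be the indicator of $Z=z$ when $x_J$ is fixed to $y$, viewed as a function of the other bits. Define
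\[
V(J)=\sum_z\E_y\Var(T_\rho f_{z,y}),\qquad
\partial_ef=\tfrac12\big(f|_{x_e=1}-f|_{x_e=-1}\big),\qquad
\Inf_e(f)=\|T_\rho\partial_ef\|_2^2 .
\]
The quantity $V(J)$ measures what the untracked bits at one site say about the class at the next. Algorithm~\ref{alg} adds influential meioses until $V(J)$ is small. It may need many rounds, since tracking one meiosis can make others influential.

\begin{algorithm}[ht]
\caption{Track$(\eps)$}\label{alg}
\begin{algorithmic}
\STATE $\delta\gets\eps^2/b$, \quad $\tau\gets(\theta\delta/(6bs))^{2/\theta}$, \quad $J\gets\emptyset$
\WHILE{$V(J)>\delta$}
\STATE $J^+\gets J\cup\{e\notin J:\Inf_e(f_{z,y})>\tau\text{ for some }z,y\}$
\STATE $J\gets J^+$
\ENDWHILE
\RETURN $J$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:defect}
We have
\begin{equation}\label{eq:tv}
\tfrac12\sum_z\E_y\|T_\rho f_{z,y}-\E f_{z,y}\|_1\le\tfrac12\sqrt{bV(J)},
\end{equation}
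and $\dfc(\cW_J)\le\sqrt{bV(J)}$.
\end{lem}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality. From the state $x$, the next label is $(y,z)$ with probability $P_J(x_J,y)\,T_\rho f_{z,y}(x)$, where $P_J$ is the transition matrix of the tracked bits. Replacing the last factor by $\E f_{z,y}$ gives a law that depends only on the label of $x$. The next value $y$ is uniform and independent of the untracked bits of $x$, so the expected total variation cost of this replacement is the left side of~\eqref{eq:tv}. Apply this to both states in the definition of the defect, and use the triangle inequality.
\end{proof}

\subsection{Small Influences Have a Small Sum}

We need a class of functions that is closed under fixing bits. Take a finite acyclic directed graph with out-degrees at most two and with $2s$ starting nodes. Each node $e$ of out-degree two carries a bit that selects one of its successors $e^\pm$. Lineages are defined as before. A \emph{lineage function} is a function with values in $[-1,1]$ that depends only on which of the $2s$ lineages end at the same sink. Fixing a bit deletes an arc, so restrictions of lineage functions are lineage functions. In particular, every $f_{z,y}$ is one.

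\begin{lem}\label{lem:level1}
Every lineage function satisfies $\sum_e|\E\,\partial_ef|^{3/2}\le3s$.
\end{lem}
\begin{proof}
Let $A_e$ be the event that one of the $2s$ lineages visits $e$, and put $p_e=\mu(A_e)$. Let $q_e$ be the probability that the lineages of $e^+$ and $e^-$ end at different sinks. In a pedigree, $1-q_e$ is the inbreeding coefficient of the transmitting parent. Put $a_e=\E\,\partial_ef$, and discard the nodes with $p_e=0$.

Follow starting node $i$ under one inheritance vector and starting node $j$ under an independent one. Let $p_e(i)$ and $p_e(j)$ be their probabilities of visiting $e$. The probability that $e$ is the last node common to both paths is $p_e(i)p_e(j)q_e/2$. Indeed, both must visit $e$, leave by different arcs, and then follow disjoint paths. A given pair of disjoint paths has the same probability under one inheritance vector as under two independent ones, which accounts for the factor $q_e$. These events are disjoint for different $e$. Summing over $e$, $i$ and $j$, and using $p_e\le\sum_ip_e(i)$, gives
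\begin{equation}\label{eq:mendel}
\sum_ep_e^2q_e\le8s^2 .
\end{equation}

Flipping $x_e$ can change $f$ only if $A_e$ occurs and the lineages of $e^\pm$ end at different sinks. In a topological order, the first event depends on bits before $e$ and the second on bits after $e$. Hence $|a_e|\le p_eq_e$, and~\eqref{eq:mendel} gives $\sum_ep_e|a_e|\le8s^2$.

The functions $x_e1_{A_e}$ are martingale differences in this order, so they are orthogonal. They have squared norms $p_e$, and $\E[fx_e1_{A_e}]=a_e$. Bessel's inequality gives $\sum_ea_e^2/p_e\le1$. Therefore
\[
\sum_e|a_e|^{3/2}\le\Big(\sum_e\frac{a_e^2}{p_e}\Big)^{1/2}\Big(\sum_ep_e|a_e|\Big)^{1/2}\le\sqrt8\,s. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:tail}
Every lineage function satisfies $\sum_e\Inf_e(f)^{1-\theta/2}\le3s/\theta$. In particular, the influences that are at most $\tau$ have sum at most $(3s/\theta)\tau^{\theta/2}$.
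\end{lem}
\begin{proof}
Put $p=2-\theta$ and $\sigma=\sqrt\rho$. Then $p\ge3/2$, $p\ge1+\sigma^2$ and $1-\sigma\ge\theta$. Since $T_\rho=T_\sigma T_\sigma$, inequality~\eqref{eq:H1} gives $\Inf_e(f)^{p/2}\le\|T_\sigma\partial_ef\|_p^p$.

Let $R$ contain each bit independently with probability $\sigma$, so that $T_\sigma g=\E_R\,\E[g\mid x_R]$ for every $g$. As $\partial_ef$ does not depend on $x_e$, we may condition on $e\notin R$. Jensen's inequality then gives
\[
\sum_e\Inf_e(f)^{p/2}\le\frac1{1-\sigma}\,\E_{R,x}\sum_{e\notin R}\big|\E[\partial_ef\mid x_R]\big|^p .
\]
Each conditional expectation lies in $[-1,1]$. By Lemma~\ref{lem:level1}, applied to $f$ with $x_R$ fixed, the inner sum is at most $3s$.
\end{proof}

This lemma fails for general Boolean functions. The majority of $n$ bits has $n$ influences of order $1/n$.

\subsection{Growth of the Tracked Set}

Each round considers $2^{|J|}$ restrictions, which might have different influential bits. Counting them separately would give a tower of exponentials. The next lemma shows that they all draw on one small pool. The comparison of noise with random erasures in its proof is a standard device; see~\cite{Sam}.

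\begin{lem}\label{lem:growth}
With $M=2s+3|J|$, we have $|J^+\setminus J|\le M\ln M/(\theta\tau)$.
\end{lem}
\begin{proof}
Cut the pedigree by declaring every $e\in J$ to be a founder allele. Let $\Pi$ be the IBD partition, in the cut pedigree, of the genotyped alleles together with $e,e^+,e^-$ for $e\in J$. It is a function of the untracked bits, and $H(\Pi)\le M\ln M$.

Each block of $\Pi$ contains at most one member of $J$. We can follow an original lineage through the blocks: from the block of $e\in J$ it moves to the block of $e^{y_e}$, and it stops at a block containing no member of $J$. Distinct final blocks correspond to distinct founder alleles. So for each $y$ and $z$, the function $f_{z,y}$ is a function of $\Pi$.

Let $g$ be any function of $\Pi$ with $|g|\le1$. Let $R$ contain each untracked bit independently with probability $\rho^2$. The Fourier expansion shows that
\[
\Inf_e(g)=\frac1{1-\rho^2}\,\E_R\Big[1_{e\notin R}\,\big\|\E[gx_e\mid x_R]\big\|_2^2\Big].
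\]
For $e\notin R$, the Cauchy--Schwarz and Pinsker inequalities give
\[
\big\|\E[gx_e\mid x_R]\big\|_2^2\le\big\|\E[x_e\mid\Pi,x_R]\big\|_2^2\le2I(x_e;\Pi\mid x_R).
\]
The last bound does not involve $g$. Since the bits are independent, $\sum_{e\notin R}I(x_e;\Pi\mid x_R)\le H(\Pi)$. Using $1-\rho^2\ge2\theta$, we conclude that
\[
\sum_{e\notin J}\max_{z,y}\Inf_e(f_{z,y})\le\frac{M\ln M}{\theta}.
\]
Each element of $J^+\setminus J$ contributes more than $\tau$ to this sum.
\end{proof}

\begin{thm}\label{thm:upper}
Let $0<\eps\le1/2$. On every pedigree with $s$ genotyped individuals, Algorithm~\ref{alg} stops within $2b/\eps^2$ rounds. Its output satisfies $\dfc(\cW_J)\le\eps$ and, with an absolute implied constant,
\[
|J|\le\exp\left(O\Big(\frac{b}{\theta\eps^2}\ln\frac{b}{\theta\eps}\Big)\right).
\]
\end{thm}
\begin{proof}
Put $\Phi(J)=\sum_z\E\big[\Pr(Z=z\mid x_J)^2\big]$, which lies in $[0,1]$. Expand
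\[
\Var(T_\rho f_{z,y})=\sum_{S\ne\emptyset}\rho^{2|S|}\widehat{f_{z,y}}(S)^2 .
\]
After summing over $z$ and averaging over $y$, the sets $S\subseteq J^+\setminus J$ contribute at most $\Phi(J^+)-\Phi(J)$. Every other set contains some $e\notin J^+$, and the sets containing $e$ contribute at most $\Inf_e(f_{z,y})$ to the displayed sum. These influences are at most $\tau$. By Lemma~\ref{lem:tail} and the choice of $\tau$,
\[
V(J)\le\Phi(J^+)-\Phi(J)+\frac{3bs}{\theta}\tau^{\theta/2}=\Phi(J^+)-\Phi(J)+\frac\delta2 .
\]
Every round thus raises $\Phi$ by more than $\delta/2$, so the number of rounds is $N\le2/\delta$. Lemma~\ref{lem:defect} bounds the final defect.

Let $u_i=\ln(2s+3|J|)$ after $i$ rounds, and put $A=5/(\theta\tau)$. Lemma~\ref{lem:growth} gives $u_{i+1}\le u_i+\ln A+\ln u_i$. Hence $u_N\le u_0+N(\ln A+\ln u_N)$, which implies $u_N=O(\delta^{-1}\ln(A/\delta))$. Finally, $s\le b$ gives $\ln A=O(\theta^{-1}\ln(b/(\theta\eps)))$.
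\end{proof}

\section{Lower Bound}\label{sec:lower}

We build a pedigree in which each of about $L^2$ generations changes the chance of IBD by about $1/L$. If the defect is much smaller than $1/L$, then a partition that knows the meioses leading to an ancestor must also know the next one. The main task is to keep errors from compounding over the generations.

It is convenient to move several sites at a time. Let $r_0$ be the least positive integer with $(1-2\theta)^{r_0}\le10^{-6}$. \emph{In this section $\rho=(1-2\theta)^{r_0}$, and $P$ and $T=T_\rho$ refer to $r_0$ steps of the chain.}

\subsection{The Pedigree}

Let $L$ be a power of two, $d=L^2$ and $D=d+\log_2(2L)$. For each word $u$ over $\{+,-\}$ with $|u|\le D$ there is an individual $U_u$. If $|u|<D$, its father is $U_{u+}$ and its mother is $U_{u-}$. The \emph{proband} is a child of $U_\emptyset$ and a founder. Let $x_u$ be the bit of the meiosis from $U_u$ to its child, with $+$ for the paternal allele. The lineage of the proband's paternal allele spells a word, passing from $u$ to $ux_u$.

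Read the letters as $\pm1$. Let $S(u)$ be the sum of the first $\min(|u|,d)$ letters, stopped when it first reaches $\pm L$. For $|u|=D$, a fixed bijection turns the last $\log_2(2L)$ letters into an integer $N(u)\in\{-L,\dots,L-1\}$. If $N(u)<S(u)$, the father of $U_u$ is a fixed founder, the \emph{sire}. All remaining parents are distinct founders. Only the proband and the sire are genotyped. There are two emission classes, and we write $Z=1$ if the two individuals share an allele and $Z=0$ otherwise.

Let $f_u$ be the indicator that the lineage starting at meiosis $u$ reaches the sire. For $|u|=D+1$ this is a constant. Put $h(u)=\E f_u$ and $\Delta_u=(h(u+)-h(u-))/2$. The stopped sum is a martingale, so
\[
h(u)=\frac{S(u)+L}{4L}\qquad(|u|\le d).
\]
Call $u$ \emph{live} if $|u|<d$ and $|S(u)|<L$. Then $\Delta_u=1/(4L)$ for live $u$, and $\Delta_u=0$ for the other words shorter than $d$. Always $|\Delta_u|\le1/2$.

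The number $Tf_v$ mixes the effect of $x_v$ with those of more remote meioses. A sine function separates them.

\begin{lem}\label{lem:signal}
Let $L$ be sufficiently large in terms of $\rho$, and let $v$ be live with $|v|<d/2$. Put $\psi_v(t)=\sin(2\pi L(t-h(v))/\rho)$ and $\phi_v=\psi_v(Tf_v)$. Then
\[
T\phi_v=\E\phi_v+\rho(\gamma_vx_v+\xi_v),
\]
where $\gamma_v\ge1/4$ is a constant and $\|\xi_v\|_2\le5\rho$. Both $\phi_v$ and $\xi_v$ depend only on bits $x_u$ such that $v$ is a prefix of $u$.
\end{lem}
\begin{proof}
The value $Tf_v(x)$ is the probability of reaching the sire for a walk from $v$ that steps from $u$ to $u+$ with probability $(1+\rho x_u)/2$. Let $\pi_u(x)$ be the probability that this walk visits $u$. Summing the expected increments of $h$ gives $Tf_v=h(v)+\rho\sum_u\Delta_u\pi_ux_u$. Hence
\[
\phi_v=\sin\big(\tfrac\pi2(x_v+R)\big),\qquad R=4L\sum_{u\succ v}\Delta_u\pi_ux_u,
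\]
where $u\succ v$ means that $v$ is a proper prefix of $u$. If $|u|=|v|+j$, then $\E\pi_u=2^{-j}$ and $\E\pi_u^2=(\lambda/2)^j$, with $\lambda=(1+\rho^2)/2$.

Let $R_0=\sum2^{|v|-|u|}x_u$, summed over live $u\succ v$. The terms of $R-R_0$ indexed by different $u$ are orthogonal, because $\pi_u$ involves only proper prefixes of $u$. So for large $L$,
\[
\|R-R_0\|_2^2\le\sum_{j\ge1}(\lambda^j-2^{-j})+4L^2\sum_{j>d/2}\lambda^j\le3\rho^2+\rho^2 .
\]
Thus $\phi_v$ is within $\pi\rho$, in $L^2$, of
\[
\phi^0=\sin\big(\tfrac\pi2(x_v+R_0)\big)=x_v\cos(\pi R_0/2).
\]
Put $\gamma_v=\E\cos(\pi R_0/2)$. Since $\cos t\ge2^{-8t^2/\pi^2}$ on $[0,\pi/4]$,
\[
\gamma_v\ge\prod_{j\ge1}\cos(\pi2^{-j-1})^{2^j}\ge\tfrac14 .
\]
The function $\phi^0-\gamma_vx_v$ has norm at most $1$ and only monomials of degree at least two. The function $\phi_v-\E\phi_v-\phi^0$ has mean zero and norm at most $\pi\rho$. Applying $T$ to their sum gives $\|\rho\xi_v\|_2\le\rho^2+\pi\rho^2$.
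\end{proof}

\subsection{Known Meioses}

Fix a partition with the emission property and defect at most $\eps$, and put $\eta=r_0\eps$. We assume $\eta\le\rho^2/256$. Average the one-site law of the next label over each set to get a stochastic matrix on labels, and let $Q$ be its $r_0$th power. By convexity, the averaging costs at most $\eps$ in expected total variation. Coupling step by step, and using stationarity, gives
\begin{equation}\label{eq:err}
\E\,\err(x)\le\eta,\qquad\text{where}\quad\err(x)=\TV\big(P_\cW(x),Q(Y(x),\cdot)\big).
\end{equation}

\begin{lem}\label{lem:expand}
Let $X'$ have independent coordinates with means in $[-1/2,1/2]$, and let $X$ be obtained from $X'$ by applying $P$. If an event $A$ determined by $X'$ has probability $a\le\rho/16$, then
\[
\Pr\big[\Pr(A\mid X)>\rho/8\big]\le a/2 .
\]
\end{lem}
\begin{proof}
Let $\chi'_i,\chi_i$ be the standardized coordinates of $X',X$. If $X_i'$ has mean $m_i$, then $\E[\chi_i'\mid X]=\lambda_i\chi_i$, where $\lambda_i=\rho\sqrt{(1-m_i^2)/(1-\rho^2m_i^2)}\le\rho$. Expanding $1_A$ in the basis $\chi'_S$ and applying~\eqref{eq:H2} gives $\|\Pr(A\mid X)-a\|_4^2\le9\rho^2a$. By Markov's inequality, $\Pr(A\mid X)-a$ exceeds $\rho/16$ with probability at most $48^4a^2$. This is at most $a/2$, since $\rho\le10^{-6}$.
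\end{proof}

We first discard a small set of states. Put
\[
B_0=\{x:\err(x)>\rho/8\},\qquad B_{i+1}=B_0\cup\{x:P(x,B_i)>\rho/8\}.
\]
These sets increase, and $\mu(B_0)\le8\eta/\rho$. Lemma~\ref{lem:expand} with uniform $X'$ shows inductively that $\mu(B_i)\le16\eta/\rho\le\rho/16$. Let $B$ be their union and $G$ its complement. Then
\begin{equation}\label{eq:good}
\mu(B)\le16\eta/\rho,\qquad\text{and}\qquad\err(x)\le\rho/8,\quad P(x,B)\le\rho/8\quad\text{for all }x\in G.
\end{equation}
Call a word $v$ \emph{known} if $x_v$ is constant on each $G\cap W_j$. A \emph{guess} is a function from labels to $\{\pm1\}$. We take $\sgn0=1$.

\begin{lem}\label{lem:exact}
If some guess $g$ has $\mu\{x:g(Y(x))\ne x_v\}\le\rho/16$, then $v$ is known.
\end{lem}
\begin{proof}
Choose $g$ to minimize the measure $a$ of $A=\{x\in G:g(Y(x))\ne x_v\}$, so that $a\le\rho/16$. Recall that $Tx_v=\rho x_v$. For $x\in G$,
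\[
|(Qg)(Y(x))-\rho x_v|\le2\err(x)+2P(x,B)+2P(x,A)\le\rho/2+2P(x,A).
\]
The guess $\sgn(Qg)$ is therefore correct at every $x\in G$ with $P(x,A)\le\rho/8$. By Lemma~\ref{lem:expand}, its errors in $G$ have measure at most $a/2$. Minimality forces $a=0$.
\end{proof}

\subsection{Learning the Next Meiosis}

Let $\Gamma$ be the set of live words $v$ with $|v|<d/2$ that are not known, but all of whose proper prefixes are known. No word of $\Gamma$ is a prefix of another. For $v\in\Gamma$ and an integer $r\ge0$, put
\[
w_{v,r}(x)=\prod_{u\prec v}\frac{1+\rho^r\sigma_ux_u}{2},\qquad\nu_{v,r}=2^{|v|}w_{v,r}\,\mu,
\]
where $\sigma_u$ is the letter following $u$ in $v$. The weight $w_{v,r}(x)$ is the probability that a walk with biases $\rho^rx_u$ visits $v$. Hence $\sum_{v\in\Gamma}w_{v,r}\le1$. Also $Tw_{v,r}=w_{v,r+1}$.

Each $\nu_{v,r}$ is a product probability measure, and applying $P$ to a sample $X'$ from $\nu_{v,r}$ gives a sample $X$ from $\nu_{v,r+1}$. Under $\nu_{v,0}$ the proband's lineage passes through $v$. As $r$ grows, $\nu_{v,r}$ approaches $\mu$. The bits indexed by $v$ and its extensions are uniform for every $r$. So if $\phi$ depends only on those bits, then $\E[\phi(X')\mid X]=T\phi(X)$.

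\begin{lem}\label{lem:transfer}
Fix $r\ge0$. For each $v\in\Gamma$ let $g_v$ map labels to $[-1,1]$, and put $\bar g_v(x)=\E[g_v(Y(X'))\mid X=x]$, where $X'\sim\nu_{v,r}$ and $X$ is obtained from $X'$ by applying $P$. Then there are maps $g_v^*$ from labels to $[-1,1]$ such that
\[
\sum_{v\in\Gamma}2^{-|v|}\,\E_{\nu_{v,r+1}}\big|g_v^*(Y)-\bar g_v\big|\le\kappa,\qquad\text{where }\kappa=66\eta/\rho .
\]
\end{lem}
\begin{proof}
The weights $w_{v,r}$ involve only known bits, so on $G$ they agree with functions $\tilde w_{v,r}$ of the label. Set $\tilde w_{v,r}=0$ on sets that miss $G$, so that $\sum_v\tilde w_{v,r}\le1$. Since $P$ is symmetric, $w_{v,r+1}\bar g_v=T\big(w_{v,r}\cdot g_v(Y)\big)$. Put $N_v=Q(\tilde w_{v,r}g_v)$. Replacing $Q$ by $P_\cW$, and then $\tilde w_{v,r}$ by $w_{v,r}$, gives
\[
\sum_{v\in\Gamma}\big|N_v(Y(x))-w_{v,r+1}(x)\bar g_v(x)\big|\le2\err(x)+2P(x,B).
\]
Let $g_v^*$ be $N_v/\tilde w_{v,r+1}$ truncated to $[-1,1]$, and let it be zero on sets that miss $G$. Then $\sum_vw_{v,r+1}|g_v^*(Y)-\bar g_v|$ obeys the same bound on $G$, and it is at most $2$ on $B$. Its mean under $\mu$ is the sum in the statement. By~\eqref{eq:err} and~\eqref{eq:good}, this mean is at most $2\eta+4\mu(B)\le\kappa$.
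\end{proof}

\begin{lem}\label{lem:frontier}
If $L$ is sufficiently large in terms of $\rho$, then $\sum_{v\in\Gamma}2^{-|v|}\le3\cdot10^5\,L\eta/\rho^4$.
\end{lem}
\begin{proof}
In this proof, the \emph{total} of a family of numbers $\alpha(v)$ is $\sum_{v\in\Gamma}2^{-|v|}\alpha(v)$.

\emph{Step 1: guess $x_v$ under $\nu_{v,2}$.} By the emission property, $Z$ is a function of the label, and $Z=f_v$ under $\nu_{v,0}$. Lemma~\ref{lem:transfer} with $r=0$ gives functions of the label that approximate $Tf_v$ in $L^1(\nu_{v,1})$ with total error at most $\kappa$. Composing them with $\psi_v$ approximates $\phi_v$ with total error at most $2\pi L\kappa/\rho$.

Apply Lemma~\ref{lem:transfer} again, with $r=1$. Conditional expectation contracts $L^1$, so we obtain functions $g_v'$ of the label that approximate $T\phi_v$ in $L^1(\nu_{v,2})$ with total error at most $\kappa+2\pi L\kappa/\rho$.

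Let $g_{v,2}=\sgn(g_v'-\E\phi_v)$. By Lemma~\ref{lem:signal}, this guess equals $x_v$ unless $|\xi_v|>1/8$ or $|g_v'(Y)-T\phi_v|\ge\rho/8$. Under $\nu_{v,2}$, the first event has probability at most $1600\rho^2\le\rho/64$. Let $\alpha_2(v)$ be the probability of the second. By Markov's inequality, the total of $\alpha_2$ is at most $60L\kappa/\rho^2$.

\emph{Step 2: remove the bias.} For $r\ge2$, apply Lemma~\ref{lem:transfer} to the guesses $g_{v,r}$, and put $g_{v,r+1}=\sgn g_{v,r}^*$. Define
\[
e_r(v)=\nu_{v,r}\{g_{v,r}(Y)\ne x_v\},\qquad
\alpha_{r+1}(v)=\nu_{v,r+1}\{|g_{v,r}^*(Y)-\bar g_{v,r}|\ge\rho/2\}.
\]
The total of $\alpha_{r+1}$ is at most $2\kappa/\rho$.

If $A$ is the event that $g_{v,r}$ is wrong at $X'$, then $|\bar g_{v,r}(X)-\rho X_v|\le2\Pr(A\mid X)$. So $g_{v,r+1}$ is correct at $X$ unless $\Pr(A\mid X)>\rho/8$ or the event defining $\alpha_{r+1}(v)$ occurs. By Lemma~\ref{lem:expand},
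\[
e_r(v)\le\rho/16\quad\Longrightarrow\quad e_{r+1}(v)\le e_r(v)/2+\alpha_{r+1}(v).
\]

\emph{Step 3: conclude.} Suppose that some $v\in\Gamma$ has $\sum_{r=2}^L\alpha_r(v)\le\rho/64$. Then $e_r(v)\le\rho/32$ for $2\le r\le L$, by induction. The density of $\nu_{v,L}$ with respect to $\mu$ is at least $(1-\rho^L)^{d/2}\ge1/2$. So $g_{v,L}$ errs with probability at most $\rho/16$ under $\mu$. By Lemma~\ref{lem:exact} the word $v$ is known, contrary to $v\in\Gamma$.

Every $v\in\Gamma$ therefore has $\sum_{r=2}^L\alpha_r(v)>\rho/64$. The total of these sums is at most $62L\kappa/\rho^2$. Hence $\sum_{v\in\Gamma}2^{-|v|}\le64\cdot62\cdot66\,L\eta/\rho^4$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $L$ be a power of two, sufficiently large in terms of $\theta$, and let $\eps\le10^{-7}\rho^4/(r_0L)$. In the pedigree above, every partition with the emission property and defect at most $\eps$ has $k$ sets, where
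\[
\log_2k\ge2^{L^2/2-3}-1 .
\]
\end{thm}
\begin{proof}
The hypothesis implies $\eta\le\rho^2/256$. Choose a uniform word of length $d/2$. By Kolmogorov's maximal inequality, all its prefixes are live with probability at least $1/2$. By Lemma~\ref{lem:frontier}, it has a prefix in $\Gamma$ with probability at most $1/4$.

If all its prefixes are live and none is in $\Gamma$, then all its proper prefixes are known, since the shortest unknown one would be in $\Gamma$. So at least a quarter of the words of length $d/2-1$ are known. The set $J$ of known words thus has $|J|\ge2^{d/2-3}$.

On $G$, the label determines $x_J$. Since $\mu(G)\ge1/2$, the vector $x_J$ takes at least $2^{|J|-1}$ values there.
\end{proof}

For small $\eps$, take the largest $L$ that Theorem~\ref{thm:lower} allows. It is of order $1/\eps$, which proves the lower bound in Theorem~\ref{thm:main} for $s=2$. For larger $s$, add genotyped individuals who are unrelated to everyone else.

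\section{Running Times}\label{sec:time}

We return to $\rho=1-2\theta$. Algorithm~\ref{alg} does not enumerate inheritance vectors. It needs only two-site IBD probabilities, which satisfy recursions of a familiar kind~\cite{Kar,Tho}.

Suppose that the pairs $(X_e,X_e')$ are independent across meioses, with prescribed laws. Process the meioses so that each $e$ precedes $e^\pm$. Maintain the joint law of the positions of $4s$ lineages, namely those of the genotyped alleles under $X$ and under $X'$. At meiosis $e$, advance the lineages located there according to $(X_e,X_e')$. This gives the law of $(Z(X),Z(X'))$ in $O_s(n^{4s+1})$ arithmetic operations.

Now fix the bits of $J$ to $y$ in both vectors, and let every other pair be uniform signs with correlation $\rho^2$. Then
\begin{align*}
\Var(T_\rho f_{z,y})&=\Pr[Z(X)=Z(X')=z]-\Pr[Z(X)=z]^2,\\
\Inf_e(f_{z,y})&=\tfrac14\sum_{a,a'=\pm1}aa'\,\Pr[Z(X)=Z(X')=z\mid X_e=a,X_e'=a'].
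\end{align*}
A round therefore costs $O_s(2^{|J|}n^{4s+2})$ operations. For fixed $s$, $\theta$ and $\eps$, the whole algorithm costs $O(n^{4s+2})$.

The output defines a \emph{tracked model}. Its hidden state is $x_J$, with the usual transitions. At each site it draws a class $\hat Z_t$ afresh from the law of $Z$ given $x_J$, and emits genotypes from that class. In other words, the untracked meioses are treated as unlinked. The forward algorithm on $m$ sites then has $2^{|J|}$ states, so once the model is built its cost is $O(m)$, with a constant independent of the pedigree.

\begin{cor}
Let $J$ be the output of Algorithm~\ref{alg} for $0<\eps\le1/2$, and suppose that all recombination fractions between neighboring sites lie in $[\theta,1/2]$. The true and tracked models can be coupled so that $\Pr[Z(X_t)\ne\hat Z_t]\le\eps/2$ at every site. If $\Lambda$ and $\hat\Lambda$ are their likelihoods on $m$ sites, and the data come from the true model, then
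\[
0\le\frac1m\,\E\ln\frac{\Lambda}{\hat\Lambda}\le H_2(\eps/2)+\frac\eps2\ln b,
\]
where $H_2$ is the binary entropy function.
\end{cor}
\begin{proof}
Write $Z_t=Z(X_t)$, and let $X_t^J$ denote the tracked bits. Use the same tracked bits in both models. At the first site the classes have the same conditional law. At each later site, first draw $X_t^J$. Then couple $Z_t$ and $\hat Z_t$ maximally, given $X_t^J$ and the past. Finally draw the rest of $X_t$ given $Z_t$. Increasing the recombination fraction only decreases $V(J)$, so~\eqref{eq:tv} bounds the probability of disagreement by $\eps/2$.

The quantity $\E\ln(\Lambda/\hat\Lambda)$ is a Kullback--Leibler divergence. By data processing, it is at most the divergence between the two laws of the tracked bits and classes. By the chain rule, this is at most
\[
\sum_{t=2}^m\big(H(Z_t\mid X_t^J)-H(Z_t\mid X_t^J,X_{t-1})\big).
\]
In the coupling, $H(Z_t\mid X_t^J)=H(\hat Z_t\mid X_t^J,X_{t-1})$. Each summand is therefore at most $H(\hat Z_t\mid Z_t)$, and Fano's inequality completes the proof.
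\end{proof}

\section{Discussion}

For a fixed sample size and marker spacing, any positive tolerance in the averaged Markov property removes the dependence of the state space on the pedigree. The reason is inequality~\eqref{eq:mendel}. Only boundedly many meioses can both contribute substantially to the sample and come from a parent who is not almost completely inbred. The tolerance cannot shrink quickly, however. The pedigrees of Section~\ref{sec:lower} have $n=2^{L^2+O(\log L)}$ meioses. On them, a tolerance that is a small multiple of $1/\sqrt{\log n}$ still requires $2^{n^{1/2-o(1)}}$ states.

The upper bound is a worst-case guarantee, and it is far too large to be a practical estimate. It deteriorates as $s$ grows and as the markers become dense. On a particular pedigree the computable number $V(J)$ certifies the error of any proposed set $J$, however that set was chosen. The lower bound concerns partitions of the inheritance vectors, and it does not rule out smaller approximate models of other kinds.

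Three questions remain open. The first is whether the factor $\ln(1/\eps)$ in Theorem~\ref{thm:main} is needed. The second is whether the Bell number in Theorem~\ref{thm:upper} can be replaced by a polynomial in $s$. The third is whether a bound independent of the pedigree survives when the defect is maximized over states instead of averaged.

\end{document}
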